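# The Minimax Risk of Source Localization over the Whole Ball, to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A point source in a $d$-dimensional ball is observed $n$ times by $K$ noisy sensors on the boundary, through a signal that decays with exponent $\alpha$. Barnes, Guo, Dytso and Grover gave a lower bound on the minimax mean-squared error, and matched it pointwise near the center when $d\le 2(\alpha+1)$. We determine the asymptotic minimax risk over the entire ball for every $d\ge2$ and $\alpha>0$, assuming only that $nK\to\infty$. Their constant is exact if and only if $d\le2(\alpha+2)$. In higher dimensions we give the exact constant in closed form. In all dimensions, no sensor placement chosen in advance improves on the constant for uniform placement. For uniformly random sensors we also find the second term of the risk, with its constant, for every pair $(d,\alpha)$ except $(5,\tfrac12)$. Finally, a fixed finite array can attain the optimal constant if and only if $d<2(\alpha+2)$, which always holds for $d=3$.

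## 1 INTRODUCTION

Electroencephalography (EEG) and related methods infer where a neural event occurred from measurements on the scalp. The depth of the event is not known beforehand, so a guarantee on localization accuracy should hold simultaneously at all depths.

Barnes et al. (2026) model this task by a source $\theta$ in the ball of radius $R$ in $\mathbb R^d$. A sensor at a boundary point $s$ reads $\sqrt P\,|s-\theta|^{-\alpha}$ in Gaussian noise of variance $\sigma^2$. With $N=nK$ readings in total, write

$$\varepsilon^2=\frac{\sigma^2R^{2\alpha}}{\alpha^2PN},\qquad M_N=\frac1{R^2\varepsilon^2}\,\inf_{\hat\theta}\sup_{|\theta|<R}\mathbb E|\hat\theta-\theta|^2 .$$

Their Theorem 1 says that $M_N\ge d^2-o(1)$. Their Theorem 2 attains the constant $d^2$ with uniformly random sensors, under three restrictions: $d\le2(\alpha+1)$, the source lies in an unspecified neighborhood of the origin, and the limit $n\to\infty$ is taken before the supremum over $\theta$. It therefore gives no upper bound on $M_N$.

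We remove all three restrictions and go one order further. Put

$$p=2\alpha+2,\qquad q=d-1-p,$$

so that $q=1$ is the critical dimension $d=2(\alpha+2)$. For uniformly random sensors, Theorems 1 and 2 below give

$$M_N=\begin{cases}
d^2-2d^2\sqrt b\,\varepsilon+o(\varepsilon), & q<1,\\[2pt]
C_*+\kappa N^{-q/p}+o(N^{-q/p}), & 1\le q<p/3,\\[2pt]
C_*+\kappa N^{-1/3}-a\,\varepsilon^{2/3}+o(N^{-1/3}), & 1<q=p/3,\\[2pt]
C_*-a\,\varepsilon^{2/3}+o(\varepsilon^{2/3}), & q>\max(1,p/3).
\end{cases}\tag{1}$$

Here $b=d(\alpha+1)(2\alpha+4-d)$, and the positive constants $C_*,a,\kappa$ are given in (5)–(7). We have $C_*=d^2$ for $q=1$ and $C_*>d^2$ for $q>1$. The only pair not covered by (1) is $(d,\alpha)=(5,\frac12)$, for which we prove $M_N\to25$.

The three corrections have different causes. The term in $\varepsilon$ is gained by shrinking toward the center, and the term in $\varepsilon^{2/3}$ by moving estimates away from the boundary. The term in $N^{-q/p}$ is a loss: part of the average Fisher information comes from rare sensors very close to the source, and each of these measures only one direction.

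### 1.1 Relation to Prior Work

Mosher et al. (1993) computed Cramér–Rao bounds for EEG numerically. Venkatesh and Grover (2017) and Xu and Coleman (2020) proved minimax lower bounds in one dimension. The closest work is Barnes et al. (2026). We use their model and their observation that the trace of the Fisher information is subharmonic, harmonic or superharmonic according to the dimension. They saw numerically that the trace of the *inverse* matrix changes behavior at the same dimension, and proved that above it the center is the easiest point. For a known source position, optimal placements are described by tight frames (Zhao et al., 2013). Here one array must serve all positions.

Our lower bounds use the matrix-weighted Van Trees inequality of Gill and Levit (1995). The link between second-order minimax risk and principal eigenvalues goes back to Levit (1980) and Bickel (1981); see also Johnstone and MacGibbon (1992). Correcting an estimator by the logarithmic derivative of an eigenfunction is an idea from that literature. Sudijono et al. (2026) obtained an Airy-type second-order term, also through the Van Trees inequality, for randomized experiments. Mourtada (2022) showed that the expected inverse of the sample information governs the minimax risk of linear regression with random design. Refining a pilot estimate is classical (Van der Vaart, 2000).

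These methods do not apply directly here, because the signal and its derivatives are unbounded as the source approaches a sensor. We handle this by discarding the sensors nearest to a pilot estimate and accounting for the information lost.

### 1.2 Paper Outline

Section 2 analyzes the Fisher information matrix. Section 3 proves the lower bounds, and Section 4 constructs estimators that match them. Section 5 treats fixed finite arrays, and Section 6 lists what remains open. Two technical lemmas are proved in the appendix.

## 2 TECHNICAL PRELIMINARIES

The quantities $d\ge2$ and $\alpha,\sigma,P,R>0$ are fixed, and $N\to\infty$, so $\varepsilon^2\asymp N^{-1}$. After rescaling, $\Theta$ is the open unit ball and the data are

$$Y_i=f_\theta(s_i)+\varepsilon\sqrt N\,\xi_i,\qquad f_\theta(s)=\alpha^{-1}|s-\theta|^{-\alpha},\qquad i=1,\dots,N.\tag{2}$$

The $s_i$ are known unit vectors and the $\xi_i$ are independent standard normals. We call $\varepsilon$ the *noise level*. Estimators may be randomized, since averaging over the randomization cannot increase squared error.

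### 2.1 Sensor Models

An *array* is the measure $\mu=N^{-1}\sum_i\delta_{s_i}$. It may be random, provided it is independent of the noise and its law does not depend on $\theta$. The risk then includes an average over $\mu$. In the *uniformly random array* of Barnes et al. (2026), the $s_i$ are independent draws from the uniform probability measure $\omega$ on the sphere.

Let $g_\theta(s)=\nabla_\theta f_\theta(s)=(s-\theta)|s-\theta|^{-\alpha-2}$, so that $|g_\theta(s)|^2=|s-\theta|^{-p}$. Given $\mu$, the Fisher information matrix is $\varepsilon^{-2}A_\mu(\theta)$, where

$$A_\mu(\theta)=\int g_\theta g_\theta^T\,d\mu .$$

Set $V_\mu=\operatorname{Tr}A_\mu^{-1}$, with value $\infty$ if $A_\mu$ is singular. Write $A=A_\omega$, $V=V_\omega$ and $T=\operatorname{Tr}A$. We often use the bound

$$\omega\{s:|s-\theta|\le x\}\le Cx^{d-1}\qquad(\theta\in\bar\Theta).\tag{3}$$

In particular, $\int|s-\theta|^{-k}d\omega$ is bounded in $\theta$ when $k<d-1$.

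### 2.2 The Fisher Information Matrix

Let $r=|\theta|$ and let $e$ be the first coordinate vector. By symmetry, $A(\theta)$ has a radial eigenvalue and a tangential eigenvalue of multiplicity $d-1$:

$$\lambda_\parallel(r)=\int\frac{(s^{(1)}-r)^2}{|s-re|^{p+2}}d\omega,\qquad \lambda_\perp(r)=\frac1{d-1}\int\frac{1-(s^{(1)})^2}{|s-re|^{p+2}}d\omega,$$

where $s^{(1)}=\langle s,e\rangle$. Thus $V=1/\lambda_\parallel+(d-1)/\lambda_\perp$. We use these formulas also at $r=1$, with $1/\infty=0$. Since $|s-re|^2\ge r|s-e|^2$, dominated convergence shows that both eigenvalues are continuous on $[0,1]$ if $q>0$, and continuously differentiable there if $q>1$.

**Proposition 1.** *Let $p>0$ be any exponent and $q=d-1-p$. On $[0,1)$, both $T$ and $\lambda_\perp$ are strictly increasing if $q<1$, constant if $q=1$, and strictly decreasing if $q>1$. If $\bar T(r)$ is the mean of $T$ over the ball of radius $r$, then*

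$$\lambda_\perp=\frac{\bar T}d+\frac{T-\bar T}p,\qquad \lambda_\parallel=\frac{\bar T}d-q\,\frac{T-\bar T}p.\tag{4}$$

*In particular, $A\equiv I/d$ when $q=1$.*

*Proof.* As in Lemma 1 of Barnes et al. (2026), $T(0)=1$ and taking the Laplacian gives

$$(r^{d-1}T')'=p(1-q)\,r^{d-1}\int|s-re|^{-p-2}d\omega .$$

This determines the sign of $T'$. The density of $s^{(1)}$ is proportional to $(1-u^2)^{(d-3)/2}$. Hence $\lambda_\perp$ is a positive multiple of the function $T$ for the pair $(d+2,p+2)$, which has the same $q$.

The radial vector field $X(\theta)=\int(\theta-s)|\theta-s|^{-p}d\omega$ has Jacobian $TI-pA$ and divergence $(d-p)T$. The divergence theorem gives $X=(1-p/d)\bar T\theta$. Differentiating tangentially gives $T-p\lambda_\perp=(1-p/d)\bar T$, which is the first formula in (4). The second follows from $\lambda_\parallel=T-(d-1)\lambda_\perp$. □

**Lemma 1.** *If $q<1$, then $V(r)=d^2-br^2+O(r^4)$, and $V(r)<d^2$ for $0<r\le1$.*

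*Proof.* The differential equation above gives $T=1+br^2/d^2+O(r^4)$. By (4), $A=I/d+O(r^2)$, so $V=d^2-d^2(T-1)+O(r^4)$.

For $0<r<1$ we have $T>\bar T>1$. Put $x=d\lambda_\parallel$ and $y=d\lambda_\perp\ge\bar T$. We claim that

$$\frac Vd=\frac1x+\frac{d-1}y\le d-\Big(1-\frac1{\bar T}\Big).$$

This is immediate if $x\ge1$. Suppose $x=1-\delta<1$. Then (4) forces $0<q<1$, and hence $d\ge4$. Since $|s-\theta|\le2$, we have $|s-\theta|^{-p}\ge\frac12|s-\theta|^{-(d-2)}$. The exponent $d-2$ is critical, so Proposition 1 gives $\delta\le\frac12$. Therefore

$$\frac1{1-\delta}+\frac{d-1}{1+\delta}\le d .$$

By (4), $x+y\ge2\bar T$, so $y\ge2\bar T-1+\delta\ge(1+\delta)\bar T$. The claim follows because $(d-1)/(1+\delta)\ge1$.

It remains to treat $r=1$. For $q>0$, use the claim and continuity. For $q\le0$ we have $\lambda_\perp(1)=\infty$, so $V(1)=1/\lambda_\parallel(1)$, where $\lambda_\parallel(1)=\frac14\int|s-e|^{2-p}d\omega$. There are three cases.

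- Let $q<-1$, which always holds for $d=2$. The integral is either infinite or, by Proposition 1 with exponent $p-2$, greater than one. So $V(1)<4$.
- Let $-1\le q\le0$ and $d=3$. Then $0<p-2\le1$, the integrand is at least $\frac12$, and $V(1)\le8$.
- Let $-1\le q\le0$ and $d\ge4$. Then $|s-e|^{-p}>\frac14|s-e|^{-(d-2)}$ almost everywhere. Comparison with the critical exponent gives $V(1)<4d\le d^2$. □

Set $C_*=d^2$ for $q<1$. For $q\ge1$, define

$$\ell=\frac{\Gamma(d-1)\,\Gamma(q/2)}{2^{p+1}\,\Gamma(\frac{d-1}2)\,\Gamma(d-\frac p2)},\qquad C_*=\frac{d-1+1/q}{\ell},\qquad \Sigma=\frac1{q\ell}.\tag{5}$$

Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. For $q>1$, define

$$v=\frac p2\,C_*+\frac{(d-1)(1-q^{-2})}\ell,\qquad a=a_1(2\Sigma v)^{2/3}.\tag{6}$$

For $q=1$, set $v=a=0$.

**Lemma 2.** *If $q\ge1$, then $A\succeq\ell I$ on $\bar\Theta$, and*

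$$\lambda_\perp(1)=\ell,\qquad\lambda_\parallel(1)=q\ell,\qquad V(1)=C_*,\qquad V'(1)=v.$$

*If $q>1$, then $V$ is strictly increasing, so $C_*>d^2$.*

*Proof.* Under $\omega$, the variable $U=|s-e|^2/4$ has the $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$ law. The beta integral gives

$$T(1)=\mathbb E(4U)^{-p/2}=(d-1+q)\ell,\qquad\lambda_\parallel(1)=\mathbb E\,U(4U)^{-p/2}=q\ell .$$

This gives $\lambda_\perp(1)$ and $V(1)$. If $q=1$, then $A$ is constant and we are done.

If $q>1$, then $T<\bar T$ for $r>0$, so $\lambda_\parallel>\lambda_\perp\ge\ell$. Hence

$$V'=-T'\lambda_\parallel^{-2}-(d-1)\lambda_\perp'\big(\lambda_\perp^{-2}-\lambda_\parallel^{-2}\big)>0 .$$

At $r=1$ we have $\partial_r|s-re|^{-k}=-\frac k2|s-e|^{-k}$. So $T'(1)=-\frac p2T(1)$ and $\lambda_\perp'(1)=-\frac{p+2}2\ell$. Substitution gives $V'(1)=v$. □

In all cases, then, $C_*=\max_{\bar\Theta}V$.

### 2.3 Discarding Nearby Sensors

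For $0<\rho\le\frac16$, let $w_\rho(x)=\min\{1,(x/\rho-2)_+\}$. This weight is zero for $x\le2\rho$ and one for $x\ge3\rho$. Define

$$A^\rho_\mu(\theta)=\int w_\rho(|s-\theta|)\,g_\theta g_\theta^T\,d\mu,\qquad V_\mu^\rho=\operatorname{Tr}(A_\mu^\rho)^{-1}.$$

Decreasing $\rho$ can only decrease $V^\rho_\mu$, and $V_\mu^\rho=V_\mu$ for $|\theta|\le\frac12$.

**Lemma 3.** *Suppose $V<c$ on a closed set $E\subseteq\bar\Theta$. Then there are $c'<c$, $\rho>0$ and a weak neighborhood $\mathcal U$ of $\omega$ such that $V_\mu^\rho\le c'$ on $E$ for all $\mu\in\mathcal U$.*

*Proof.* Each $V_\omega^\rho$ is finite and continuous on $\bar\Theta$. Monotone convergence of the two eigenvalues gives $V^\rho_\omega\downarrow V$ as $\rho\downarrow0$, including on the boundary. By compactness, one of the open sets $\{V_\omega^\rho<c\}$ contains $E$. For this $\rho$ the integrand of $A_\mu^\rho$ is jointly continuous in $(s,\theta)$, so $A_\mu^\rho\to A_\omega^\rho$ uniformly as $\mu\to\omega$ weakly. □

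Put $c_0=C_*+1$. By Lemma 3 we can fix $\rho_0$ and a weak neighborhood $\mathcal U_0$ of $\omega$ on which

$$V_\mu^{\rho_0}\le c_0\ \text{ throughout }\bar\Theta,\qquad \operatorname{Cov}_\mu(s)\succeq I/(2d).$$

By Hoeffding's inequality, the uniformly random array falls outside any fixed weak neighborhood of $\omega$ with probability exponentially small in $N$.

For the second-order terms we need $\rho\to0$. When $q\ge1$, set $\Delta=N^{-\min(1/3,\,q/p)}$. Set $\kappa=0$ if $3q>p$, and otherwise

$$\kappa=\frac{\sqrt\pi\,\Gamma(d/2)}{\Gamma(\frac{d-1}2)\,p\sin(\pi q/p)}\;\ell^{-2-q/p}.\tag{7}$$

The exceptional pair $(d,\alpha)=(5,\frac12)$ corresponds to $(p,q)=(3,1)$.

**Lemma 4.** *Let $q\ge1$ and $(p,q)\ne(3,1)$, and let $\mu$ be uniformly random. Fix $z\in(0,1)$ and put $\rho=z\Delta^{1/q}$. The following hold uniformly in $\theta\in\Theta$, with $C$ independent of $z$.*

*(i) $\mathbb E\|A_\mu^\rho(\theta)-A(\theta)\|^2\to0$, and $\Pr(\operatorname{Tr}A^\rho_\mu(\theta)>\Lambda)=O(N^{-10})$ for some $\Lambda=\Lambda(z)$.*

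*(ii) $\mathbb E[V^\rho_\mu(\theta);\,\mu\in\mathcal U_0]\le V(\theta)+\kappa N^{-q/p}+Cz^q\Delta+o(\Delta)$.*

*(iii) If $3q\le p$ and $1-|\theta|=O(\varepsilon^{2/3})$, the same expectation is at least $V(\theta)+\kappa N^{-q/p}-Cz^q\Delta-o(\Delta)$.*

The proof is in Appendix A.

## 3 MINIMAX LOWER BOUNDS

We use the inequality of Gill and Levit (1995) in the following form. Fix $\mu$, a prior density $\phi^2$ with $\phi\in C_c^\infty(\Theta)$, and a smooth symmetric matrix field $B(\theta)$. Every estimator satisfies

$$\varepsilon^{-2}\,\mathbb E|\hat\theta-\theta|^2\ge\int\big(2\operatorname{Tr}B-\operatorname{Tr}(BA_\mu B)\big)\phi^2-\varepsilon^2\int|2B\nabla\phi+\phi\operatorname{div}B|^2,\tag{8}$$

where the divergence is taken row by row.

To verify this form, let $\Pi$ be the joint density of $(\theta,Y)$ and put $W=\operatorname{div}_\theta(\Pi B)/\Pi$. Integration by parts gives $\mathbb E\langle\hat\theta-\theta,W\rangle=\int\phi^2\operatorname{Tr}B$. Since the score is centered,

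$$\mathbb E|W|^2=\varepsilon^{-2}\int\operatorname{Tr}(BA_\mu B)\phi^2+\int|2B\nabla\phi+\phi\operatorname{div}B|^2 .$$

Expanding $\mathbb E|\hat\theta-\theta-\varepsilon^2W|^2\ge0$ gives (8).

**Theorem 1.** *The following bounds hold as $N\to\infty$.*

*(i) If $q<1$, then $M_N\ge d^2-2d^2\sqrt b\,\varepsilon-o(\varepsilon)$, uniformly over all arrays.*

*(ii) If $q\ge1$, then $M_N\ge C_*-a\varepsilon^{2/3}-o(\varepsilon^{2/3})$, uniformly over all arrays.*

*(iii) If $q\ge1$, $(p,q)\neq(3,1)$ and the array is uniformly random, then*

$$M_N\ge C_*-a\varepsilon^{2/3}+\kappa N^{-q/p}-o(\Delta).$$

*Remark 1.* For $q>1$, part (ii) strictly improves the constant of Barnes et al. (2026) for every placement. For example, $d=7$ and $\alpha=1$ give $C_*=83.2$ in place of $49$.

*Proof.* Take $B=A^{-1}$ and a radial $\phi$. By rotation invariance, $\int|B(\theta)g_\theta(s)|^2\phi^2\,d\theta$ does not depend on $s$. So $\mu$ may be replaced by $\omega$ in (8), and every array satisfies

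$$M_N\ge\int V\phi^2-\varepsilon^2\int|2A^{-1}\nabla\phi+\phi\operatorname{div}A^{-1}|^2.\tag{9}$$

(Case (i)): Take $\phi(\theta)=\varepsilon^{-d/4}\psi(\theta/\sqrt\varepsilon)$, where $\psi\in C_c^\infty(\mathbb R^d)$ is radial and $\int\psi^2=1$. By Lemma 1,

$$M_N\ge d^2-\varepsilon\int\big(b|x|^2\psi^2+4d^2|\nabla\psi|^2\big)dx-o(\varepsilon).$$

The integral equals $2d^2\sqrt b$ when $\psi^2$ is the $\mathcal N(0,(d/\sqrt b)I)$ density. Smooth truncations of this $\psi$ approach the same value.

(Case (ii)): Take $\phi(\theta)\propto\psi((1-|\theta|)/\varepsilon^{2/3})$, where $\psi\in C_c^\infty(0,\infty)$ and $\int\psi^2=1$. The field $\operatorname{div}A^{-1}$ vanishes for $q=1$ and is bounded for $q>1$ by (3). Lemma 2 and (9) give

$$M_N\ge C_*-\varepsilon^{2/3}\mathcal Q(\psi)-o(\varepsilon^{2/3}),\qquad \mathcal Q(\psi)=\int_0^\infty\big(vx\psi^2+4\Sigma^2\psi'^2\big)dx .$$

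For $q>1$, the function $\operatorname{Ai}\big((vx-a)/(2\Sigma v)^{2/3}\big)$ vanishes at zero, decays rapidly, and solves $-4\Sigma^2\psi''+vx\psi=a\psi$. Approximating it gives $\inf\mathcal Q\le a$. For $q=1$, dilation gives $\inf\mathcal Q=0=a$.

(Case (iii)): By (ii) we may assume $3q\le p$. Keep the last prior. Apply (8) conditionally on $\mu$, with $B=A_\mu^{-1}$ if $\mu\in\mathcal U_0$ and $B=0$ otherwise. The first integrand is then $\phi^2\operatorname{Tr}B$, and $\operatorname{Tr}B\le c_0$.

Let $\rho=zN^{-1/p}$. By (3), $A_\mu(\theta)\ne A^\rho_\mu(\theta)$ with probability at most $CN\rho^{d-1}=Cz^{d-1}\Delta$. Lemma 4 therefore gives, uniformly on the support of $\phi$,

$$\mathbb E\operatorname{Tr}B\ge V+\kappa N^{-q/p}-Cz^q\Delta-o(\Delta),\qquad\mathbb E\|B-A^{-1}\|^2\to0 .$$

Next, $\partial_jB=-B(\partial_jA_\mu)B$ and $\int|Bg_\theta|^2d\mu=\operatorname{Tr}B$. Cauchy–Schwarz gives $\|\partial_jB\|^2\le C\int|s-\theta|^{-p-2}d\mu$. Since $p+\frac12<d-1$, the expectation of this is $O((1-|\theta|)^{-3/2})$. Hence

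$$\varepsilon^2\,\mathbb E\int\phi^2|\operatorname{div}B|^2=O(\varepsilon)=o(\varepsilon^{2/3}).$$

Averaging (8) over $\mu$ now yields

$$M_N\ge C_*+\kappa N^{-q/p}-\varepsilon^{2/3}\mathcal Q(\psi)-Cz^q\Delta-o(\Delta).$$

Since $z$ and $\psi$ are arbitrary, the claim follows. □

## 4 ACHIEVABLE MINIMAX RATES

Our estimators first locate the source roughly, then discard the sensors near that location, and then solve a local least-squares problem.

The stages are made independent by splitting the data. For $0<\beta<1$ and fresh standard normals $\zeta_i$, the variables

$$Y_i+\varepsilon\sqrt{N(1-\beta)/\beta}\;\zeta_i\qquad\text{and}\qquad Y_i-\varepsilon\sqrt{N\beta/(1-\beta)}\;\zeta_i$$

form two copies of (2), independent given $\mu$. Their noise levels are $\varepsilon/\sqrt\beta$ and $\varepsilon/\sqrt{1-\beta}$. The next two lemmas concern a given array and a general noise level $\tau$.

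**Lemma 5.** *For each $\Lambda\ge1$ there is $\eta\in(0,\frac14]$ with the following property. Let $t\in\bar\Theta$ and $\tau\le\rho\le1$, and let $\nu$ be the restriction of $\mu$ to $\{|s-t|\ge\rho\}$. Let $\hat\theta$ minimize*

$$\sum_{i:\,|s_i-t|\ge\rho}(Y_i-f_u(s_i))^2\qquad\text{over }|u-t|\le2\eta\rho .$$

*If $|\theta-t|\le\eta\rho$ and $\Lambda^{-1}I\preceq A_\nu(\theta)\preceq\Lambda I$, then $h=\hat\theta-\theta$ satisfies*

$$\mathbb Eh=O(\tau^2/\rho),\qquad\mathbb Ehh^T=\tau^2A_\nu(\theta)^{-1}+O(\tau^4/\rho^2),\qquad\mathbb E|h|^k=O(\tau^k)\quad(k\ge1).$$

*The constants depend only on $d,\alpha,\Lambda$ and $k$.*

The proof is in Appendix B.

**Lemma 6.** *For $\mu\in\mathcal U_0$ there is an estimator $t\in\bar\Theta$ with $\mathbb E|t-\theta|^k\le C_k\tau^k$ for all $k\ge1$ and $\theta\in\Theta$. The constants do not depend on $\mu$.*

*Proof.* We may assume $\tau$ is small. Split the data with $\beta=\frac12$. Partition the sphere into finitely many cells of diameter at most $\delta$. In a cell of mass $\mu_j>0$, the average $\bar Y_j$ of the first copy equals the cell average of $f_\theta$ plus $\tau\sqrt{2/\mu_j}\,\xi'_j$, with independent standard normals $\xi'_j$.

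The map $J(y)=\max(\alpha y,2^{-\alpha})^{-2/\alpha}$ is monotone and Lipschitz, and $J(f_\theta(s))=|s-\theta|^2$. So the function $\hat D$ equal to $J(\bar Y_j)$ on cell $j$ is within $4\delta+C\tau|\xi'|$ of $|s-\theta|^2$ in $L^2(\mu)$.

Let $\bar s=\int s\,d\mu$. Since $|s-\theta|^2=1+|\theta|^2-2\langle s,\theta\rangle$,

$$\theta=-\tfrac12\operatorname{Cov}_\mu(s)^{-1}\int(s-\bar s)\,|s-\theta|^2d\mu .$$

Substitute $\hat D$ and project onto $\bar\Theta$. This gives $t_0$ with $|t_0-\theta|\le C(\delta+\tau|\xi'|)$.

Take $\eta$ from Lemma 5 with $\Lambda=\max(c_0,(2/\rho_0)^p)$. For a small fixed $\delta$, we have $|t_0-\theta|\le\eta\rho_0$ except with probability $O(e^{-c/\tau^2})$. On that event, Lemma 5 applies to the second copy with center $t_0$ and $\rho=\rho_0$. Let $t$ be the projection of its output onto $\bar\Theta$. □

**Theorem 2.** *For the uniformly random array, the following hold as $N\to\infty$.*

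*(i) For all $d\ge2$ and $\alpha>0$, $M_N\to C_*$. This also holds for any deterministic arrays converging weakly to $\omega$.*

*(ii) If $q<1$, then $M_N=d^2-2d^2\sqrt b\,\varepsilon+o(\varepsilon)$.*

*(iii) If $q\ge1$ and $(p,q)\ne(3,1)$, then $M_N=C_*-a\varepsilon^{2/3}+\kappa N^{-q/p}+o(\Delta)$.*

*Proof.* By Theorem 1, only upper bounds are needed. All estimates below are uniform in $\theta\in\Theta$.

We first define a base estimator $\hat\theta$ with parameters $\beta\to0$, $\rho\le\rho_0$ and $\Lambda\ge c_0$. If $\mu\notin\mathcal U_0$, output zero. Otherwise split the data, compute the pilot $t$ of Lemma 6 from the first copy, and apply Lemma 5 to the second copy. When $|t-\theta|\le\eta\rho$,

$$A_\mu^\rho(\theta)\preceq A_\nu(\theta)\preceq A_\mu^{\rho/6}(\theta).\tag{10}$$

Consider the event

$$\mathcal G=\{\mu\in\mathcal U_0,\ |t-\theta|\le\eta\rho,\ \operatorname{Tr}A_\mu^{\rho/6}(\theta)\le\Lambda\}.$$

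On $\mathcal G$, the error $h=\hat\theta-\theta$ satisfies

$$\varepsilon^{-2}\,\mathbb E[|h|^2\mid\mu,t]\le V^\rho_\mu(\theta)+O(\beta+\varepsilon^2/\rho^2),\qquad\mathbb E[h\mid\mu,t]=O(\varepsilon^2/\rho).\tag{11}$$

In every case below, $\varepsilon/(\rho\sqrt\beta)$ is at most a negative power of $N$, and the trace condition fails with probability $O(N^{-10})$. Lemma 6 and Markov's inequality then give $\Pr(\mathcal G^c)=O(N^{-10})$. All our estimators are bounded, so $\mathcal G^c$ is negligible. So is the event that $\mu$ leaves a fixed neighborhood of $\omega$.

(Case (i)): Fix $c>C_*$, and take $\rho$ and $\mathcal U$ from Lemma 3 with $E=\bar\Theta$. Set $\beta=\varepsilon^{3/2}$ and $\Lambda=\max(c_0,(3/\rho)^p)$, so that the trace condition always holds. Then (11) gives $M_N\le c+o(1)$.

(Case (ii)): Fix $0<c<\sqrt b$. By Lemma 1, there are $\delta>0$ and $0<r_1\le\frac16$ such that

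$$V(r)+c^2r^2\le d^2-\delta r^2\qquad(r\le3r_1).\tag{12}$$

Apply Lemma 3 on $\{|\theta|\ge r_1\}$, and use the continuity of $V_\mu$ in $\mu$ on $\{|\theta|\le\frac12\}$. This gives $c'<d^2$, a fixed $\rho\le\min(r_1,\rho_0)$ and a neighborhood $\mathcal U\subseteq\mathcal U_0$ such that

$$V_\mu^\rho(\theta)+c^2|\theta|^2\,\mathbf 1\{|\theta|\le3r_1\}\le c'\qquad(|\theta|\ge r_1,\ \mu\in\mathcal U).\tag{13}$$

Choose $\beta$ and $\Lambda$ as in Case (i). Output $(1-c\varepsilon)\hat\theta$ if $|t|\le2r_1$, and $\hat\theta$ otherwise. On $\mathcal G$, shrinkage always occurs if $|\theta|\le r_1$ and never occurs if $|\theta|>3r_1$. When it occurs, the error is $(1-c\varepsilon)h-c\varepsilon\theta$. By (11), the conditional risk divided by $\varepsilon^2$ is then at most

$$(1-c\varepsilon)^2V_\mu(\theta)+c^2|\theta|^2+O(\varepsilon|\theta|+\varepsilon^{3/2}).\tag{14}$$

For $|\theta|\ge r_1$, (13) therefore bounds the normalized risk by $c'+o(1)$.

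For $|\theta|\le r_1$, the matrix $X=A_\mu-A$ is bounded and centered, with $\mathbb E\|X\|^2=O(1/N)$. The identity

$$A_\mu^{-1}=A^{-1}-A^{-1}XA^{-1}+A^{-1}XA_\mu^{-1}XA^{-1}$$

gives $\mathbb E[V_\mu;\mu\in\mathcal U]\le V+O(1/N)$. By (12) and (14), the normalized risk is at most

$$d^2-2cd^2\varepsilon-\delta|\theta|^2+O(\varepsilon|\theta|+\varepsilon^{3/2})\le d^2-2cd^2\varepsilon+O(\varepsilon^{3/2}).$$

Letting $c\uparrow\sqrt b$ proves (ii).

(Case (iii)): Fix $z\in(0,1)$, and set $\rho=z\Delta^{1/q}$ and $\beta=\varepsilon\sqrt\Delta/\rho$. Take $\Lambda$ from Lemma 4(i), applied with $z/6$.

We have $\min(\frac13,\frac qp)(1+\frac2q)<1$. This is clear for $q>1$. For $q=1$ it holds because $p=d-2$ is then an integer greater than $3$. So $\varepsilon^2/(\rho^2\Delta)$ is at most a negative power of $N$. This gives the required bound on $\varepsilon/(\rho\sqrt\beta)$, and also $\beta+\varepsilon^2/\rho^2=o(\Delta)$. By (11) and Lemma 4(ii),

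$$\varepsilon^{-2}\,\mathbb E|h|^2\le V(\theta)+\kappa N^{-q/p}+Cz^q\Delta+o(\Delta).\tag{15}$$

If $3q<p$, then $\varepsilon^{2/3}=o(\Delta)$, and letting $z\downarrow0$ finishes the proof.

Now let $3q\ge p$. Then $q>1$, $\Delta\asymp\varepsilon^{2/3}$ and $\rho\gg\varepsilon^{2/3}$. Lemma 5, (10) and Lemma 4(i) give

$$\mathbb Eh=o(\varepsilon^{4/3}),\qquad\mathbb Ehh^T=\varepsilon^2(A^{-1}+o(1)),\qquad\mathbb E|h|^4=O(\varepsilon^4).\tag{16}$$

We correct $\hat\theta$ near the boundary. Fix $0<a'<a$, and put

$$\psi(x)=\operatorname{Ai}\big((vx-a')/(2\Sigma v)^{2/3}\big),\qquad\gamma_0=2\Sigma\,\psi'/\psi .$$

On $[0,\infty)$ we have $\psi>0$, $\gamma_0=O(1+\sqrt x)$ and $\gamma_0^2+2\Sigma\gamma_0'=vx-a'$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $L\ge\max(1,a/v)$, the function $\gamma(x)=\chi(x/L)\gamma_0(x)$ satisfies

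$$\gamma^2+2\Sigma\gamma'\le vx-a'+CL^{-1/2}\qquad(x\ge0).\tag{17}$$

Extend $\gamma$ to a smooth compactly supported function on $\mathbb R$. Output $\hat\theta+G(\hat\theta)$, where

$$G(u)=-\varepsilon^{4/3}\,\gamma\Big(\frac{1-|u|}{\varepsilon^{2/3}}\Big)\frac u{|u|}.$$

Write $x=(1-|\theta|)/\varepsilon^{2/3}$. The second derivatives of $G$ are bounded, and its Jacobian is $DG(\theta)=\varepsilon^{2/3}\gamma'(x)\,\theta\theta^T/|\theta|^2+O(\varepsilon^{4/3})$. Taylor's theorem and (16) give

$$\begin{aligned}\mathbb E|h+G(\theta+h)|^2&=\mathbb E|h|^2+|G(\theta)|^2+2\langle\mathbb Eh,G(\theta)\rangle+2\,\mathbb E\langle h,DG(\theta)h\rangle+O(\varepsilon^3)\\&=\mathbb E|h|^2+\varepsilon^{8/3}\big(\gamma(x)^2+2\Sigma\gamma'(x)+o(1)\big).\end{aligned}$$

For $x\le2L$, Lemma 2 gives $V(\theta)=C_*-(vx+o(1))\varepsilon^{2/3}$. For $x>2L$, the function $\gamma$ vanishes, and monotonicity gives $V(\theta)\le C_*-(2vL-o(1))\varepsilon^{2/3}$. In both ranges, (15) and (17) bound the normalized risk by

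$$C_*+\kappa N^{-q/p}-(a'-CL^{-1/2})\varepsilon^{2/3}+Cz^q\Delta+o(\Delta).$$

Let $z\downarrow0$ and $L\to\infty$, and then $a'\uparrow a$. □

*Remark 2.* For $d=3$ and every $\alpha>0$, the minimax risk over the whole ball is

$$\frac{9\sigma^2R^{2\alpha+2}}{n\alpha^2PK}\Big(1-2\sqrt{3(\alpha+1)(2\alpha+1)}\;\varepsilon+o(\varepsilon)\Big).$$

Barnes et al. (2026) use $K=71$ and signal-to-noise ratio $0.1$ at the center. With these values and $\alpha=2$, the relative correction in the formula is about $2.5/\sqrt n$.

## 5 FIXED ARRAYS

An EEG cap is not repositioned between measurements. We therefore consider $K$ fixed sensors, each read $n\to\infty$ times, so that $\mu$ does not depend on $N$.

An array is a *spherical $m$-design* if it integrates all polynomials of degree at most $m$ as $\omega$ does. Such designs exist for every $K\ge C_dm^{d-1}$ (Bondarenko et al., 2013).

**Theorem 3.** *(i) If $q<1$, there is $m=m(d,\alpha)$ such that every fixed spherical $m$-design has $M_N=d^2-2d^2\sqrt b\,\varepsilon+o(\varepsilon)$.*

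*(ii) If $q\ge1$, every fixed finite array has $\liminf M_N>C_*$.*

*Proof.* (Case (i)): Expand at $\theta=0$. The Taylor coefficients of $A_\mu$ through order one, and of $\operatorname{Tr}A_\mu$ through order two, are integrals of polynomials in $s$ of degree at most three. So, uniformly over all $3$-designs,

$$A_\mu=I/d+O(|\theta|^2),\qquad V_\mu=d^2-b|\theta|^2+O(|\theta|^3).$$

Hence there is $r_0\in(0,\frac12]$ such that $V_\mu<d^2$ on $0<|\theta|\le r_0$ for every $3$-design.

Apply Lemma 3 with $c=d^2$ and $E=\{r_0\le|\theta|\le1\}$. By the Weierstrass theorem, for large $m\ge3$ every $m$-design lies in $\mathcal U\cap\mathcal U_0$. For such a design, $V_\mu^\rho$ is continuous and less than $d^2$ on $\bar\Theta\setminus\{0\}$. Thus (12) and (13) hold with $V_\mu$ in place of $V$ and $\{\mu\}$ in place of $\mathcal U$. The proof of Theorem 2(ii) applies, with no average over $\mu$. Theorem 1(i) gives the matching lower bound.

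(Case (ii)): Use (8) with constant $B$. Let $N\to\infty$, then concentrate the prior at a point, and then optimize over $B$. This gives $\liminf M_N\ge V_\mu(\theta)$ for every $\theta\in\Theta$. By continuity, the bound extends to boundary points $\theta$ that are not sensors.

At such a point, with $B=A(\theta)^{-1}$,

$$V_\mu(\theta)\ge2\operatorname{Tr}B-\operatorname{Tr}(BA_\mu(\theta)B),$$

and equality holds only if $A_\mu(\theta)=A(\theta)$. By the rotation argument used for (9), the right side has $\omega$-average $C_*$. The inequality is strict near each sensor, where $\operatorname{Tr}A_\mu\to\infty$. So the $\omega$-average of $V_\mu$ exceeds $C_*$. □

## 6 CONCLUSIONS

We have found the exact minimax constant for power-law source localization over the whole ball in every dimension $d\ge2$, and shown that uniform placement is optimal. In three dimensions, a suitable fixed finite array is optimal through the second term of the risk.

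Three questions remain: (i) the second term at $(d,\alpha)=(5,\frac12)$, where the boundary layer and the range of influence of a single sensor have the same width; (ii) the best second term over all placements when $1\le q\le p/3$, where we have determined it only for uniformly random sensors; and (iii) the least number of sensors in Theorem 3(i), for which our compactness argument gives no explicit value.

## Appendix

## A THE INFORMATION IN A RANDOM ARRAY

We prove Lemma 4. Write $g=g_\theta$ and $A_\mu^\rho(\theta)=\sum_iH_i$, where the matrices

$$H_i=N^{-1}w_\rho(|s_i-\theta|)\,g(s_i)g(s_i)^T$$

are independent and identically distributed. Since $\rho\ge zN^{-1/p}$, the Frobenius norm satisfies $\|H_i\|=\operatorname{Tr}H_i\le z^{-p}$.

**Concentration.** By (3), the mean $\bar A=A^\rho_\omega(\theta)$ satisfies $\|\bar A-A\|\le C\rho^q=Cz^q\Delta$. Also by (3),

$$\varsigma:=N\,\mathbb E\|H_1\|^2\le CN^{-1}(\rho^{q-p}+\log N)=O(\Delta).$$

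This proves the first claim in (i). Since $\operatorname{Tr}\bar A\le T\le1$, Bennett's inequality gives

$$\Pr(\operatorname{Tr}A_\mu^\rho>1+u)\le(\mathrm e\,\varsigma z^p/u)^{uz^p}.$$

A large fixed $u$ proves the second claim, with $\Lambda=1+u$.

**Reduction to one sensor.** Let $F$ be a smooth compactly supported function on symmetric matrices that equals $\operatorname{Tr}X^{-1}$ near the set $\{c_0^{-1}I\preceq X\preceq(\Lambda+z^{-p})I\}$. For large $N$, this set contains $\bar A$ and $\bar A+H_1$. By (i),

$$\mathbb E[V_\mu^\rho;\mu\in\mathcal U_0]=\mathbb EF(A_\mu^\rho)+o(\Delta).$$

Put $\Phi(X)=F(\bar A+X)-F(\bar A)-DF(\bar A)[X]$. Let $X_i=H_i-\bar A/N$ and $S_k=\sum_{i\le k}X_i$. By Taylor's formula and independence, $\mathbb E\Phi(S_k)-\mathbb E\Phi(S_{k-1})-\mathbb E\Phi(X_k)$ equals

$$\mathbb E\int_0^1(1-u)\big(D^2\Phi(S_{k-1}+uX_k)-D^2\Phi(uX_k)\big)[X_k,X_k]\,du .$$

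This is $O(\mathbb E\|S_{k-1}\|\,\mathbb E\|X_k\|^2)=O(\varsigma^{3/2}/N)$. Summing over $k$, and using $D\Phi(X)=O(\|X\|)$ to replace $X_1$ by $H_1$, gives

$$\mathbb EF(A_\mu^\rho)=\operatorname{Tr}\bar A^{-1}+N\,\mathbb E\Phi(H_1)+O(\varsigma^{3/2}+N^{-1}).$$

When $H_1=yy^T/N$, the Sherman–Morrison formula gives

$$N\Phi(H_1)=\frac{(y^T\bar A^{-2}y)(y^T\bar A^{-1}y)}{N+y^T\bar A^{-1}y}\le C|y|^2 .$$

Removing the weight $w_\rho$ changes the expectation by at most $C\rho^q$. Replacing $\bar A$ by $A$ changes it by a factor $1+o(1)$. Hence

$$\mathbb E[V_\mu^\rho;\mu\in\mathcal U_0]=V(\theta)+(1+o(1))D(\theta)+O(z^q\Delta)+o(\Delta),$$

where the constant in $O(z^q\Delta)$ does not depend on $z$, and

$$D(\theta)=\int\frac{(g^TA^{-2}g)(g^TA^{-1}g)}{N+g^TA^{-1}g}\,d\omega .$$

**Evaluation of $D$.** Take $\theta=re$. Since $A\succeq\ell I$, the integrand is at most $k(|s-\theta|)$, where

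$$k(x)=\frac{\ell^{-2}x^{-p}}{1+N\ell x^p}.$$

Under $\omega$, the distance $|s-e|$ has density $c_dx^{d-2}(1-x^2/4)^{(d-3)/2}$ on $[0,2]$, with $c_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))$. If $q<p$, rescaling $x$ gives

$$\int k(|s-e|)\,d\omega\sim c_d\,\ell^{-2}(N\ell)^{-q/p}\int_0^\infty\frac{u^{q-1}}{1+u^p}\,du=\frac{\pi c_d\,\ell^{-2-q/p}}{p\sin(\pi q/p)}\,N^{-q/p}.$$

If $q\ge p$, the integral is $O(N^{-1}\log N)$. In all cases it equals $\kappa N^{-q/p}+o(\Delta)$.

Fix $\delta>0$. For $r\le1-\delta$ we have $D=O(1/N)$. For $r>1-\delta$, the inequality $|s-\theta|\ge\sqrt r\,|s-e|$ gives $k(|s-\theta|)\le r^{-p}k(|s-e|)$. Letting $\delta\downarrow0$ proves (ii).

Under the assumptions of (iii) we have $p>3$, so $1-r=o(N^{-1/p})$. Fix $L>1$ and restrict the integral to $L^{-1}\le N^{1/p}|s-e|\le L$. Uniformly on this set, $|s-\theta|/|s-e|\to1$ and $\langle g,e\rangle/|g|\to0$. Also $\lambda_\perp(r)\to\ell$. So the integrand of $D$ is $(1+o(1))k(|s-e|)$ there. Letting $L\to\infty$ gives $D\ge(\kappa-o(1))N^{-q/p}$, which proves (iii). □

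## B THE LOCAL LEAST-SQUARES ESTIMATOR

We prove Lemma 5. For a retained sensor and $|u-t|\le\rho/2$, the distances $|s-u|$ and $|s-\theta|$ are comparable and at least $\rho/2$. So every derivative of order $j\ge1$ in $u$ satisfies

$$|\partial^jf_u(s)|\le C_j\rho^{1-j}|g_\theta(s)|,\qquad\text{and hence}\qquad\|\partial^jf_u\|_{L^2(\nu)}\le C_j\sqrt{d\Lambda}\,\rho^{1-j}.$$

Divide $u-t$, the signal and the noise level by $\rho$. This leaves $A_\nu$ unchanged. It therefore suffices to treat $\rho=1$ and $\tau\le1$, with derivatives of each order bounded in $L^2(\nu)$ on $\{|u-t|\le\frac12\}$.

The estimator minimizes

$$\tfrac12\|f_u-f_\theta\|_{L^2(\nu)}^2-\tau Z(u),\qquad Z(u)=N^{-1/2}\sum_{\text{retained }i}\xi_i\,(f_u-f_\theta)(s_i).$$

Each derivative of $Z$ is centered Gaussian with bounded variance. By Sobolev embedding, the $C^3$ norm $\Xi$ of $Z$ on $\{|u-t|\le\frac12\}$ has bounded moments of every order.

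For small $\eta$ and every admissible $u$, we have $|u-\theta|\le3\eta$ and

$$\|f_u-f_\theta\|_{L^2(\nu)}\ge\Lambda^{-1/2}|u-\theta|-C|u-\theta|^2\ge\tfrac12\Lambda^{-1/2}|u-\theta| .$$

Comparing the criterion at $\hat\theta$ and at $\theta$ gives $|h|\le C\tau\Xi$. This proves the bound on $\mathbb E|h|^k$.

If $C\tau\Xi<\eta$, the minimizer is interior. Expanding the stationarity equation about $\theta$ gives

$$A_\nu h+W[h,h]=\tau\nabla Z(\theta)+\tau\operatorname{Hess}Z(\theta)\,h+O(\tau^3\Xi^3),$$

where $W$ is a bounded deterministic bilinear map. Solving by two substitutions yields

$$h=\tau h_1+\tau^2h_2+O(\tau^3\Xi^3),\tag{18}$$

where

$$h_1=A_\nu^{-1}\nabla Z(\theta),\qquad h_2=A_\nu^{-1}\big(\operatorname{Hess}Z(\theta)\,h_1-W[h_1,h_1]\big).$$

If $C\tau\Xi\ge\eta$, then (18) holds as well, because each of its terms is $O(\tau^3\Xi^3)$.

Finally, $h_1\sim\mathcal N(0,A_\nu^{-1})$ is odd in $\xi$ and $h_2$ is even, so $\mathbb Eh_1h_2^T=0$. Taking moments in (18) gives $\mathbb Eh=O(\tau^2)$ and $\mathbb Ehh^T=\tau^2A_\nu^{-1}+O(\tau^4)$. Undoing the rescaling completes the proof. □
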